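# JSP: A Joint Screening Procedure for Sparse Recovery without Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce a Joint Screening Procedure (JSP) for model selection in high-dimensional linear regression. It alternates forward selection with a backward step in which a semidefinite program decides which variables to delete together. Each round halves the number of irrelevant variables, and the running time is polynomial. JSP returns the oracle least squares estimator, with the correct signs, at the optimal signal strength $(\log p/n)^{1/2}$, under a design condition strictly weaker than the restricted eigenvalue condition. Every relevant predictor may be an exact linear combination of a bounded number of irrelevant ones. The condition also covers designs on which the restricted eigenvalue is zero and the Lasso gets a relevant sign wrong for every response and every penalty. At the price of a logarithmic factor, a ridge version of JSP needs only bounds on noiseless residual sums of squares, of the kind used in the theory of best subset selection.

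## 1 Introduction

Identifying the few relevant predictors among many is a basic task in high-dimensional regression, and its difficulty depends on how the predictors are correlated. The Lasso (Tibshirani, 1996) selects the true model essentially only under the irrepresentable condition (Zhao and Yu, 2006). Adaptive and thresholded versions replace this by a restricted eigenvalue (RE) condition, at the cost of a stronger signal (Zhou et al., 2009; van de Geer et al., 2011).

The Multi-step Screening Procedure (MSP) of Yang, Zhu and George (2018) belongs to this family. Let $S$ be the support of the coefficient vector $\beta$, let $q=|S|$, and let $C=X^TX/n$. Their main theorem assumes
$$v^TCv\ge K_2\|v\|_2^2\quad\text{whenever }\|v_{S^c}\|_1\le 3\|v_S\|_1. \tag{RE}$$
It also takes $p=O(\exp(n^{c_1}))$, $q=O(n^{c_2})$ and $\min_{j\in S}|\beta_j|>K_1n^{(c_3-1)/2}$, with $\max\{c_1+c_2,(1+3c_2)/2\}<c_3<1$. It concludes that MSP is sign consistent, with $l_2$-error of order $(q\log n/n^{c_3})^{1/2}$.

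Other methods reach the optimal signal strength $(\log p/n)^{1/2}$. Under sparse eigenvalue conditions this is known for MCP (C.-H. Zhang, 2010), forward-backward selection (T. Zhang, 2011), multi-stage convex relaxation (T. Zhang, 2013; Fan et al., 2018) and iterative hard thresholding (Ndaoud, 2020). Feng and Zhang (2019) obtained it for concave penalties under an RE condition alone. All these conditions forbid short linear dependencies. For instance, (RE) forces the relevant columns together with any $4K_2q$ others to be linearly independent; see the proof of Corollary 1.

Best subset selection needs much less. It is enough that competing models fit the noiseless response badly, as measured by an identifiability margin (Shen et al., 2013; Guo et al., 2020). The known fast substitutes do not share this property. The hard thresholding guarantee of Guo et al. (2020) requires a finite sparse condition number, and exact recovery then uses a further subset search. Kelner et al. (2023) allow a few approximate dependencies, but study prediction and pay a factor exponential in the sparsity. Hardness results indicate that some gap must remain on worst-case designs (Zhang et al., 2014; Gao and Aragam, 2025).

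We show that polynomial-time selection is possible without restricted eigenvalues. The Joint Screening Procedure (JSP) has the following properties.

1. It recovers the signs and attains the oracle rate at the optimal signal strength under a *truncated* eigenvalue condition, which lets irrelevant variables reproduce relevant ones exactly (Theorem 1).
2. This condition follows from (RE). In the setting of Yang et al., the restrictions on the exponents reduce to $c_1<c_3$, and the error falls to $\{(q+\log n)/n\}^{1/2}$ (Corollary 1).
3. With one more logarithmic factor, no eigenvalue condition is needed. For comparable coefficients and a regular true model, it suffices that the best subset margin keeps the order of the squared coefficients when each omitted variable may be traded for $O(\log q)$ irrelevant ones (Theorem 2 and Corollary 2).

To our knowledge, the first and third properties are new for polynomial-time methods.

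Section 2 describes the procedure, Section 3 states the results, and Section 4 gives designs that separate them from earlier theory. The proofs are in the Supplementary Material at the end.

## 2 Method

We observe $y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix and $q\ge1$. The error satisfies $E\exp(u^T\epsilon)\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u$, which includes independent $N(0,\sigma^2)$ errors. Write $\langle u,w\rangle_n=u^Tw/n$, with norm $\|\cdot\|_n$, and assume $\|X_j\|_n\le1$ for every column.

For a model $A\subseteq\{1,\dots,p\}$, let $P_A$ be the projection onto the span of its columns, and let $f(A)=\|(I-P_A)y\|_n^2$. For $\delta\in(0,1)$, put
$$\tau=2\sigma\{\log(6p/\delta)/n\}^{1/2}.$$
Given thresholds $\lambda\ge\gamma>0$, JSP runs as follows.

- **Initialize.** Let $\hat\beta^{[0]}$ minimize $\frac12\|y-Xb\|_n^2+2\tau\|b\|_1$. Choose a solution with linearly independent active columns, which is always possible (Tibshirani, 2013). Set $A^{[0]}=\{j:|\hat\beta^{[0]}_j|>\lambda\}$.

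- **Repeat** for $t=1,\dots,\lceil\log_2p\rceil+1$:

  *Forward step.* Start from $A^{[t-1]}$. While the least squares residual $r$ has $\max_j|\langle X_j,r\rangle_n|>\lambda$, add a maximizing variable and refit. Let $b$ be the final coefficient vector and $B=B^{[t]}$ its support.

  *Joint screening step.* With $Q=\operatorname{diag}(b_B)\,C_{BB}\operatorname{diag}(b_B)$, find a feasible point whose value is within $1/4$ of the optimum of
  $$\max\Big\{\sum_{j\in B}w_j:\ w\in[0,1]^B,\ \gamma^2\operatorname{diag}(w)\preceq Q\Big\}. \tag{1}$$
  Set $A^{[t]}=\{j\in B:w_j\ge1/2\}$.

- **Output** the last set $\hat A$ and the least squares estimate $\hat\beta$ on $\hat A$.

An added column is never orthogonal to the current residual, so the active columns stay independent and $Q\succ0$. Program (1) is therefore bounded and strictly feasible, and the whole procedure runs in polynomial time.

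*Ridge JSP*, with parameter $\eta\in(0,1]$, starts from $A^{[0]}=\emptyset$ and runs the same rounds on
$$\tilde X=(1+\eta)^{-1/2}\begin{pmatrix}X\\ (n\eta)^{1/2}I_p\end{pmatrix},\qquad \tilde y=(1+\eta)^{-1/2}\begin{pmatrix}y\\0\end{pmatrix}.$$
Inner products are still divided by $n$, and the final fit uses the original data.

The weights in (1) have a simple meaning. Take $U\subseteq B$, let $b^*$ be the least squares fit on $B\setminus U$, and apply the matrix inequality to the vector $x_j=(b_j-b_j^*)/b_j$. This vector equals one on $U$, so
$$f(B\setminus U)-f(B)=\|X(b-b^*)\|_n^2\ \ge\ \gamma^2\sum_{j\in U}w_j. \tag{2}$$
One vector of weights thus bounds the cost of deleting each of the $2^{|B|}$ subsets. A large group that contributes little as a whole must lose most of its members, although the procedure never has to find that group.

### 2.1 Relationship to other methods

MSP and folded concave penalties judge a variable by the size of its coefficient. Forward-backward selection (T. Zhang, 2011), the method closest in form to JSP, judges it by the cost of deleting it alone.

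Both criteria can be misled. Suppose $N$ irrelevant columns cancel one another so that their sum is a relevant column with coefficient $a$. A model using these $N$ columns fits perfectly, with all coefficients equal to $a$. In Example 1 below, deleting any one of them costs at least $a^2/2$. Deleting all of them costs only $a^2$, however, so by (2) at most $2a^2/\gamma^2$ survive joint screening, whatever $N$ is. Some relevant variables may be deleted too. For this reason JSP, unlike MSP, lets variables return.

Several ingredients are borrowed. Extracting a large diagonal from a Gram matrix is used in perspective relaxations (Frangioni and Gentile, 2007; Dong et al., 2015) and in the construction of knockoffs (Barber and Candès, 2015). The forward step is orthogonal matching pursuit, and we use its classical $1/i$ rate (DeVore and Temlyakov, 1996; Barron et al., 2008). The proofs also use Gaussian rounding of a semidefinite solution (Goemans and Williamson, 1995) and Maurey's random rounding (Pisier, 1981). Our contribution is the use of (1) as a deletion rule and the contraction that it produces.

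## 3 Theoretical results

Let $\beta_{\min}=\min_{j\in S}|\beta_j|$, and let $R(A)=\|(I-P_A)X\beta\|_n^2$ be the noiseless residual sum of squares of model $A$. The conditions involve constants $\kappa\in(0,1]$ and $L\ge1$, a tolerance $\mu\ge0$, and a radius $m\in(0,\infty]$. We write $\nu=(\tau^2+\mu)^{1/2}$.

**(C.1) Truncated eigenvalue condition.** For every $v$ with $\|v_{S^c}\|_0\le m$,
$$\kappa\sum_{j\in S}\min(v_j^2,\beta_j^2)\le\|Xv\|_n^2+\mu\|v_{S^c}\|_0.$$

**(C.2) Upper condition.** At least one of the following holds:

- (a) $R(S\setminus T)\le L\|\beta_T\|_2^2$ for all $T\subseteq S$;
- (b) $\kappa\|v_{S^c}\|_2^2\le L\|Xv\|_n^2$ whenever $\|v_{S^c}\|_0\le m$.

Under (C.1), each irrelevant variable may account for an amount $\mu$ of the signal, with an arbitrarily large coefficient. Tolerance terms also appear in restricted strong convexity (Negahban et al., 2012). Here the truncation and the $l_0$ tolerance permit short exact dependencies involving relevant columns.

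Condition (C.2)(a) concerns only the true model, and holds whenever $\lambda_{\max}(C_{SS})\le L$. Alternative (b) is included so that no upper eigenvalue bound is needed under (RE).

Taking $v=b-\beta$ with $b$ supported on $A$ shows that (C.1) implies the margin inequality
$$\kappa\|\beta_{S\setminus A}\|_2^2\le R(A)+\mu|A\setminus S|\qquad\text{whenever }|A\setminus S|\le m. \tag{3}$$

The noise enters the rounds only through the bounds
$$\|(P_{S\cup U}-P_S)\epsilon\|_n^2\le\tau^2|U|,\qquad \|(P_S-P_{S\setminus T})\epsilon\|_n^2\le\tau^2|T| \tag{4}$$
for all $U\subseteq S^c$ and $T\subseteq S$. We begin with a deterministic statement, valid for any $\tau>0$ and any number of rows.

**Proposition 1.** *Let $\ell\ge1$. Suppose that (3), (4) and (C.2) hold, and that (C.1) holds with $\kappa/\ell$ in place of $\kappa$. Let*
$$\gamma\ge8\nu(L/\kappa)^{1/2},\qquad \gamma\ell^{1/2}\le\lambda\le\kappa\beta_{\min}/1000.$$
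*Start the rounds from any set $A^{[0]}$ with independent columns such that*
$$7\big(|A^{[0]}\setminus S|+\|\beta_{S\setminus A^{[0]}}\|_1/\lambda\big)\le m.$$
*Then $|B^{[t+1]}\setminus S|\le\frac12|B^{[t]}\setminus S|$ for all $t\ge 1$, and $\hat A=S$.*

**Remark 1.** When $m=\infty$ the starting model is arbitrary. The Lasso is used only to allow a smaller radius.

Let $\phi$ be the compatibility constant, that is, the infimum of $q\|Xv\|_n^2/\|v_S\|_1^2$ over nonzero $v$ with $\|v_{S^c}\|_1\le3\|v_S\|_1$. We allow $\phi=0$, and put
$$\Delta=\min\{4\|\beta\|_1,\ 24q\tau/\phi\}.$$
The main result gives sign consistency and oracle error bounds.

**Theorem 1.** *Suppose (C.1) and (C.2) hold. With probability at least $1-\delta$, for every $\gamma=\lambda$ satisfying*
$$8\nu(L/\kappa)^{1/2}\le\lambda\le\kappa\beta_{\min}/1000,\qquad m\lambda\ge8\Delta, \tag{5}$$
*JSP returns the least squares estimator on $S$, and $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)$. On the same event, $\|\hat\beta-\beta\|_\infty\le\tau\kappa^{-1/2}$ and*
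$$q^{-1/2}\|\hat\beta-\beta\|_1\le\|\hat\beta-\beta\|_2\le\sigma\Big\{\frac{2q+4\log(3/\delta)}{\kappa n}\Big\}^{1/2}.$$

**Remark 2.** For fixed $\kappa$ and $L$, the signal requirement is
$$\beta_{\min}^2\gtrsim\mu+\sigma^2\log(p/\delta)/n.$$
No procedure, efficient or not, can dispense with either $\mu$ or $\sigma^2\log p/n$.

For the first term, take $q$ orthonormal columns with coefficients $a$, and add a copy of the first column. The two possible supports give the same law of $y$. Both satisfy (C.1) and (C.2) with $\kappa=L=1$, $m=\infty$ and $\mu=a^2$.

The second term is classical (see C.-H. Zhang, 2010). Take Gaussian errors and coefficients $a$ on the supports $\{1,\dots,q-1,j\}$, $j\ge q$. On every design, Fano's inequality bounds the maximal error probability below by $1-\{na^2/(2\sigma^2)+\log2\}/\log(p-q+1)$.

**Remark 3.** The constants need not be known when $m\ge2q$. If (5) has a solution, then on the event of Theorem 1 the set $S$ is the unique minimizer of $f(A)+4\tau^2|A|$ over all models. One may therefore run JSP on any grid containing a solution of (5), and choose among the outputs by this criterion.

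The next corollary shows that Theorem 1 covers the setting of Yang et al.

**Corollary 1.** *Under (RE), conditions (C.1) and (C.2) hold with $\kappa=K_2/2$, $L=1$, $\mu=0$ and $m=4K_2q$. The conclusions of Theorem 1 hold whenever*
$$48\tau/K_2^2\le\lambda\le K_2\beta_{\min}/2000.$$
*In particular, fix $\sigma,K_1,K_2$, and let $p=O(\exp(n^{c_1}))$ and $\beta_{\min}>K_1n^{(c_3-1)/2}$ with $0\le c_1<c_3$. Take $\delta=1/n$ and $\gamma=\lambda=\tau\log n$. For large $n$, with probability at least $1-1/n$, the signs are correct and $\|\hat\beta-\beta\|_2=O[\{(q+\log n)/n\}^{1/2}]$.*

**Remark 4.** Under (RE) itself, these orders are available from Feng and Zhang (2019), with a better dependence on $K_2$. The gain of Theorem 1 over that work is the larger class of designs, in particular those with $\mu>0$ in Section 4.

Condition (C.1) still ranges over all sparse directions. We now replace it by a condition on the single vector $X\beta$.

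**(C.1)\* Margin condition.** For every model $A$ with $|A\setminus S|\le m$,
$$\kappa\|\beta_{S\setminus A}\|_2^2-\mu|A\setminus S|\ \le\ R(A)\ \le\ L\|\beta_{S\setminus A}\|_2^2.$$

**Theorem 2.** *Suppose (C.1)\* holds. Let $0<\eta\le\min(1,\nu^2/\|\beta\|_2^2)$, and let*
$$\gamma\ge36\nu(L/\kappa)^{1/2},\qquad 10\gamma\kappa^{-1/4}\{\log(2/\eta)\}^{1/2}\le\lambda\le\kappa\beta_{\min}/2000,\qquad m\lambda\ge7\|\beta\|_1.$$
*With probability at least $1-\delta$, ridge JSP returns the least squares estimator on $S$, the signs are correct, and $\|\hat\beta-\beta\|_\infty\le\tau\kappa^{-1/2}$.*

To compare this with best subset selection, define for $M\ge1$
$$\omega_M=\min\Big\{\frac{R(A)}{|S\setminus A|}:\ S\not\subseteq A,\ |A\setminus S|\le M|S\setminus A|\Big\}.$$
When $p\ge2q$, $\omega_1$ is the identifiability margin of Guo et al. (2020). They show that exhaustive search with known $q$ succeeds if $\omega_1\gtrsim\sigma^2\log p/n$.

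**Corollary 2.** *For every $K\ge1$ there is a constant $K'$ with the following property. Put $M=K'\log(2q)$. Suppose that (C.2)(a) holds with $L=K$, and that*
$$\max_j\beta_j^2\le K\omega_M,\qquad \omega_M\ge M\tau^2.$$
*Then ridge JSP, tuned using $K$, $q$ and $\omega_M$, recovers $\operatorname{sign}(\beta)$ with probability at least $1-\delta$.*

**Remark 5.** We do not know whether the extra logarithm in Theorem 2 and Corollary 2 can be removed. The numerical constants and the powers of $\kappa$ and $L$ are not optimized, and we make no claim about performance at moderate sample sizes.

## 4 Examples

In both examples the relevant columns $e_1,\dots,e_q$ are orthonormal for $\langle\cdot,\cdot\rangle_n$, and $\beta_j=a>0$ on $S$. Hence (C.2)(a) holds with $L=1$. Any number of further columns orthogonal to those described may be appended, so $p\gg n$ is allowed.

A *simplex* is a family of unit vectors $z_1,\dots,z_N$, orthogonal to the $e_j$, with pairwise inner products $-1/(N-1)$. Its sum is zero. If $c\in\mathbb R^N$ has $k\ge1$ nonzero entries with sum $s$, then
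$$\Big\|\sum_ic_iz_i\Big\|_n^2=\frac N{N-1}\Big(\|c\|_2^2-\frac{s^2}N\Big)\ge\frac N{N-1}\Big(\frac1k-\frac1N\Big)s^2. \tag{6}$$

### 4.1 Short exact dependencies

**Example 1.** For each $j\in S$ take a separate simplex, orthogonal to the others, and add the $N$ irrelevant columns $e_j/N+(1-N^{-2})^{1/2}z_{ji}$. They sum to $e_j$.

Suppose $v$ uses fewer than $N$ irrelevant columns of block $j$, with coefficients summing to $s$. By (6), this block contributes at least
$$(v_j+s/N)^2+(s/N)^2\ge v_j^2/2$$
to $\|Xv\|_n^2$. If $v$ uses all $N$ columns, we use $\min(v_j^2,a^2)\le a^2$ instead. Thus (C.1) holds with $\kappa=1/2$, $\mu=a^2/(2N)$ and $m=\infty$.

Theorem 1 applies once $N$ and $a/\tau$ exceed absolute constants. Yet the smallest sparse eigenvalue of order $N+1$ is zero. There are $2^q$ models that fit $X\beta$ exactly, with all coefficients equal to $a$ and every single deletion costing at least $a^2/2$. By Proposition 1, the rounds of JSP reach $S$ from any of them.

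### 4.2 Failure of the Lasso at every penalty

**Example 2.** Let $\rho=10^{-5}$, $h=\sum_je_j/j$ and $N\ge q/\rho^2$. Take one simplex and add the irrelevant columns $\rho h+\alpha z_i$, where $\alpha^2=1-\rho^2\|h\|_n^2\ge1/2$.

We check (C.1). Suppose $v_{S^c}$ has $k$ nonzero entries with sum $s$, where $1\le k\le N/2$. By (6),
$$\|Xv\|_n^2\ge\sum_{j\in S}(v_j+\rho s/j)^2+s^2/(4k).$$
Comparison with an integral gives $\sum_j\min(\rho^2s^2/j^2,a^2)\le2\rho|s|a$. Therefore
$$\sum_{j\in S}\min(v_j^2,a^2)\le2\sum_{j\in S}(v_j+\rho s/j)^2+4\rho|s|a\le2\|Xv\|_n^2+8\rho^2a^2k.$$
The outer inequality is immediate for $k=0$ and for $k>N/2$. So (C.1) holds with $\kappa=1/2$, $\mu=4\rho^2a^2$ and $m=\infty$. Theorem 1 applies for every $q$ as soon as $a\ge10^5\tau$.

The usual conditions fail as $q$ grows. Write $H_q=\sum_{j\le q}1/j$.

- The vector with entries $1/j$ on $S$ and $-1/(\rho N)$ on the added columns lies in the null space of $X$. It has $\|v_{S^c}\|_1/\|v_S\|_1=1/(\rho H_q)\to0$. For any fixed cone constant, the RE and compatibility constants are eventually zero.
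- Using $-1/(\rho q)$ on only $q$ added columns gives $\|Xv\|_n^2\le1/(\rho^2q)$ and $\|v_S\|_2\ge1$. The smallest sparse eigenvalue of order $2q$ is thus $O(1/q)$.
- Suppose a Lasso solution with penalty $\lambda_0>0$ were positive on all of $S$. Its residual would have inner product $\lambda_0$ with each $e_j$, and hence average inner product $\rho H_q\lambda_0$ with the added columns. This violates the optimality conditions once $\rho H_q>1$. Neither the Lasso nor a thresholding of it has the correct signs, for any $y$ and any $\lambda_0>0$.

## Supplementary Material

### S.1 Proof of Proposition 1

**Step 1: centering at the oracle estimator.** For $j\in S$, inequality (3) with $A=S\setminus\{j\}$ shows that $z_j=(I-P_{S\setminus\{j\}})X_j$ has $\|z_j\|_n^2\ge\kappa$. Hence $X_S$ has full rank. Let $\theta$ be the least squares estimator on $S$. Since $(P_S-P_{S\setminus\{j\}})\epsilon=(\theta_j-\beta_j)z_j$, (4) gives
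$$|\theta_j-\beta_j|\le\tau\kappa^{-1/2}\le\beta_{\min}/8000,\qquad a:=\min_{j\in S}|\theta_j|\ge990\lambda/\kappa. \tag{7}$$
In particular $\theta_j^2\le2\beta_j^2$. Thus, whenever $\|v_{S^c}\|_0\le m$,
$$\frac{\kappa}{2\ell}\sum_{j\in S}\min(v_j^2,\theta_j^2)\le\|Xv\|_n^2+\mu\|v_{S^c}\|_0. \tag{8}$$

Let $A$ be any model, with least squares fit $b$ and residual $r$. Put
$$v=b-\theta,\qquad T=S\setminus A,\qquad k=|A\setminus S|,\qquad D(A)=f(A)-f(S).$$
As $X(\theta-\beta)=P_S\epsilon$,
$$R(A)^{1/2}\le\|Xv\|_n+\|(P_S-P_{S\setminus T})\epsilon\|_n\le\|Xv\|_n+\tau|T|^{1/2}.$$
So $R(A)\le\frac32\|Xv\|_n^2+3\tau^2|T|$, and $3\tau^2|T|\le\kappa\|\beta_T\|_2^2/100$. With (3) and (7), this yields
$$\frac\kappa2\|\theta_T\|_2^2\le\|Xv\|_n^2+\mu k\qquad\text{if }k\le m. \tag{9}$$

The oracle residual $e=(I-P_S)\epsilon$ equals $r+Xv$. By (4), $|\langle e,Xv\rangle_n|\le\tau k^{1/2}\|Xv\|_n$. Expanding $\|e-Xv\|_n^2$ gives
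$$D(A)\ge\|Xv\|_n^2-2\tau k^{1/2}\|Xv\|_n\ge-\tau^2k. \tag{10}$$
Expanding $\|r+Xv\|_n^2$, and using the orthogonality of $r$ to the columns in $A$, gives
$$D(A)+\|Xv\|_n^2=2\langle r,X_T\theta_T\rangle_n\le2\|\theta_T\|_1\max_j|\langle X_j,r\rangle_n|. \tag{11}$$
Both (10) and (11) hold for every $k$.

**Step 2: the forward step adds few variables.** Suppose the forward step starts at $A$ and produces $B$. With $k_0=|A\setminus S|$ and $W=\|\theta_{S\setminus A}\|_1$, we claim
$$|B\setminus S|\le\tfrac65k_0+6W/\lambda. \tag{12}$$

Let $I$ be the number of additions, and let $D_i$ be the value of $D$ after $i$ of them. Each addition lowers $D$ by at least $\max_j\langle X_j,r\rangle_n^2$, which exceeds $\lambda^2$.

Suppose first that $W>0$. By (11), $D_{i+1}\le D_i-D_i^2/(4W^2)$ whenever $D_i>0$. As long as the $D_i$ are positive, their reciprocals therefore increase by at least $1/(4W^2)$ per addition. Hence $D_i\le4W^2/i$ for $1\le i\le I$.

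Put $i_0=\lceil2W/\lambda\rceil$, which is at most $3W/\lambda$ because $W\ge a\ge\lambda$. If $I<i_0$, then (12) holds. Otherwise $D_{i_0}\le2W\lambda$. When $W=0$, this last inequality holds with $i_0=0$, by (11). In both cases (10) gives
$$-\tau^2(k_0+I)\le D_I\le2W\lambda-(I-i_0)\lambda^2.$$
Thus $(k_0+I)(1-\tau^2/\lambda^2)\le k_0+5W/\lambda$. Since $\lambda\ge8\tau$, (12) follows.

**Step 3: the fit after the forward step.** Let $b$ be the fit on $B$, and put $v=b-\theta$, $T=S\setminus B$ and $k=|B\setminus S|$. Assume $k\le m$. The stopping rule, (10) and (11) give
$$\|Xv\|_n^2\le2\lambda\|\theta_T\|_1+\tau^2k.$$
By (7) and (9),
$$2\lambda\|\theta_T\|_1\le(2\lambda/a)\|\theta_T\|_2^2\le\tfrac12(\|Xv\|_n^2+\mu k).$$
Consequently
$$\|Xv\|_n^2+\mu k\le2\nu^2k,\qquad\|\theta_T\|_2^2\le4\nu^2k/\kappa. \tag{13}$$

Let $H=\{j\in S:|b_j|<|\theta_j|/2\}$, which contains $T$. On $H$ we have $\theta_j^2\le4\min(v_j^2,\theta_j^2)$. By (8), (13) and $\ell\nu^2\le\lambda^2/64$,
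$$\|\theta_H\|_2^2\le16\ell\nu^2k/\kappa\le\lambda^2k/(4\kappa). \tag{14}$$

**Step 4: few irrelevant variables survive.** Let $A'$ be the set kept by joint screening, and let $k'=|A'\setminus S|$.

Under (C.2)(a), apply (2) with $U=B\setminus S$. Then (4), (7), (10) and (13) give
$$\begin{aligned}
\tfrac12\gamma^2k'&\le\{f(S\setminus T)-f(S)\}+\{f(S)-f(B)\}\\
&\le\big(L^{1/2}\|\beta_T\|_2+\tau|T|^{1/2}\big)^2+\tau^2k\\
&\le1.1L\|\theta_T\|_2^2+\tau^2k\ \le\ 6L\nu^2k/\kappa.
\end{aligned}$$

Under (C.2)(b), each $j\in A'\setminus S$ has $\gamma^2/2\le Q_{jj}\le b_j^2=v_j^2$. So $\frac12\gamma^2k'\le\|v_{S^c}\|_2^2\le2L\nu^2k/\kappa$.

In either case the lower bound on $\gamma$ gives
$$k'\le3k/16. \tag{15}$$

**Step 5: little signal is deleted.** We show that
$$\|\theta_{S\setminus A'}\|_2^2\le35\lambda^2k/\kappa. \tag{16}$$
If $A'=B$, this follows from (14). Assume then that some $w_j<1/2$.

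Program (1) is strictly feasible, so its value equals the attained minimum
$$\min_{Y\succeq0}\Big\{\gamma^{-2}\operatorname{tr}(QY)+\sum_{j\in B}(1-Y_{jj})_+\Big\}.$$
Let $Y$ be a minimizer and put $u_j=\min(Y_{jj},1)$. Near-optimality of $w$ means that
$$\gamma^{-2}\operatorname{tr}(QY)+\sum_{j\in B}(1-u_j)\le\sum_{j\in B}w_j+\tfrac14. \tag{17}$$

We draw two conclusions from (17). First, feasibility gives $\gamma^{-2}\operatorname{tr}(QY)\ge\sum_jw_ju_j$, so $\sum_j(1-u_j)(1-w_j)\le1/4$. Every deleted variable therefore has $u_j\ge1/2$. Second, $\sum_j(1-w_j)>1/2$, so
$$\operatorname{tr}(QY)\le\gamma^2\sum_{j\in B}u_j. \tag{18}$$

Draw $\xi\sim N(0,Y)$. Define $g_j=2b_j\xi_j$ on $B$ and $g_j=0$ elsewhere. Then $\|g_{S^c}\|_0\le k$ and $E\|Xg\|_n^2=4\operatorname{tr}(QY)$.

For $j\in S\setminus H$ we have $|g_j|\ge|\theta_j\xi_j|$. A standard normal variable $\zeta$ satisfies $E\min(\zeta^2,1)=1-(2/\pi)^{1/2}\exp(-1/2)>1/2$. Hence $E\min(g_j^2,\theta_j^2)\ge u_j\theta_j^2/2$.

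Put $Z=\sum_{j\in S\setminus H}u_j\theta_j^2$. Apply (8) to $g$, take expectations, and use (18):
$$\frac{\kappa}{4\ell}Z\le4\gamma^2\sum_{j\in B}u_j+\mu k\le4\gamma^2\Big(\frac{Z+\|\theta_H\|_2^2}{a^2}+k\Big)+\mu k.$$
Now $\ell\gamma^2\le\lambda^2$, $4\ell\mu\le\lambda^2/16$ and $16\lambda^2/(\kappa a^2)\le1/100$. Therefore
$$Z\le\frac{Z+\|\theta_H\|_2^2}{100}+\frac{16.1\lambda^2k}{\kappa}.$$
With (14), this gives $Z\le17\lambda^2k/\kappa$. Deleted variables have $u_j\ge1/2$, so $\|\theta_{S\setminus A'}\|_2^2\le\|\theta_H\|_2^2+2Z$. This proves (16).

**Step 6: contraction.** By (7) and (16),
$$\|\theta_{S\setminus A'}\|_1\le\|\theta_{S\setminus A'}\|_2^2/a\le35\lambda k/990.$$
By (12) and (15), the next forward step ends with at most
$$\Big(\frac65\cdot\frac3{16}+\frac{210}{990}\Big)k\le\frac k2$$
irrelevant variables.

The assumption on $A^{[0]}$, together with (7) and (12), gives $|B^{[1]}\setminus S|\le m$. By induction, Steps 3 to 5 apply in every round. Since $|B^{[1]}\setminus S|<p$, the last round has $k=0$. Then (15) and (16) give $\hat A=S$. ∎

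### S.2 Proofs of Theorem 1 and Remark 3

Let $0\preceq G\preceq I$ have rank at most $d$, and let $\xi\sim N(0,I)$ be independent of $\epsilon$. Then
$$E\exp\Big(\frac{\epsilon^TG\epsilon}{4\sigma^2}\Big)=E\exp\Big(\frac{\xi^TG^{1/2}\epsilon}{2^{1/2}\sigma}\Big)\le E\exp\Big(\frac{\xi^TG\xi}4\Big)\le2^{d/2}.$$
By Markov's inequality, for $d\ge1$,
$$P(\epsilon^TG\epsilon>n\tau^2d)\le\{\delta/(4p)\}^d. \tag{19}$$
There are at most $p^d$ sets of size $d$, so (4) fails with probability at most $\sum_{d\ge1}(\delta/4)^d\le\delta/3$. Taking $d=1$ shows that $\max_j|\langle X_j,\epsilon\rangle_n|\le\tau$ fails with probability at most $\delta/4$. The moment bound also shows that
$$\|P_S\epsilon\|_2^2\le\sigma^2\{2q+4\log(3/\delta)\} \tag{20}$$
fails with probability at most $\delta/3$. We work on the intersection of these three events.

Put $v=\hat\beta^{[0]}-\beta$. Comparing the Lasso objective at $\hat\beta^{[0]}$ and at $\beta$ gives
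$$\tfrac12\|Xv\|_n^2\le\tau\|v\|_1+2\tau(\|\beta\|_1-\|\hat\beta^{[0]}\|_1).$$
Since $\|\hat\beta^{[0]}\|_1\ge\|v\|_1-\|\beta\|_1$, we get $\|v\|_1\le4\|\beta\|_1$. The same inequality gives $\frac12\|Xv\|_n^2+\tau\|v_{S^c}\|_1\le3\tau\|v_S\|_1$, and hence $\|v\|_1\le4\|v_S\|_1\le24q\tau/\phi$. Thus $\|v\|_1\le\Delta$.

On $A^{[0]}\setminus S$ we have $|v_j|>\lambda$. On $S\setminus A^{[0]}$ we have $|v_j|\ge0.999|\beta_j|$. Therefore
$$7\big(|A^{[0]}\setminus S|+\|\beta_{S\setminus A^{[0]}}\|_1/\lambda\big)\le8\Delta/\lambda\le m.$$
Proposition 1 with $\ell=1$ gives $\hat\beta=\theta$, and (7) gives the signs and the $l_\infty$ bound. Applying (C.1) to small vectors supported on $S$ shows that $\lambda_{\min}(C_{SS})\ge\kappa$. Hence $\kappa\|\theta-\beta\|_2^2\le\|P_S\epsilon\|_n^2$, and (20) completes the proof of Theorem 1.

For Remark 3, take $A\ne S$ and use the notation of Step 1. By (10), the criterion at $A$ minus the criterion at $S$ is at least
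$$\tfrac12\|Xv\|_n^2+2\tau^2k-4\tau^2|T|.$$
This is positive if $k>2|T|$. Otherwise $T\ne\emptyset$ and $k\le2q\le m$. Then (9) gives $\|Xv\|_n^2\ge(\kappa a^2/2-2\mu)|T|>8\tau^2|T|$, so the difference is again positive. ∎

### S.3 Proof of Corollary 1

Fix $v$ and put $s=\|v_{S^c}\|_1/(3q)$. Independently for each $j\in S$ with $|v_j|<s$, replace $v_j$ by a random value in $\{-s,s\}$ with mean $v_j$. The resulting vector $v'$ always lies in the cone of (RE). Also $E\|v'\|_2^2\ge\|v\|_2^2$ and $E\|Xv'\|_n^2\le\|Xv\|_n^2+qs^2$. Thus
$$K_2\|v\|_2^2\le\|Xv\|_n^2+\|v_{S^c}\|_1^2/(9q).$$
If $\|v_{S^c}\|_0\le4K_2q$, the last term is at most $\frac49K_2\|v\|_2^2$, so $\|Xv\|_n^2\ge\frac12K_2\|v\|_2^2$. This gives (C.1) and (C.2)(b) with the stated constants.

Finally, $K_2\le1$ and $\phi\ge K_2$. Hence $\lambda\ge48\tau/K_2^2$ implies both $\lambda\ge8\tau\kappa^{-1/2}$ and $m\lambda\ge8\Delta$. In the asymptotic setting, $\tau\log n=o(\beta_{\min})$ because $c_1<c_3$. ∎

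### S.4 Proof of Theorem 2

We verify the hypotheses of Proposition 1 for $(\tilde X,\tilde y)$, with
$$\tilde\kappa=\kappa/2,\qquad\tilde L=2L,\qquad\tilde\tau=2\nu,\qquad\ell=100\kappa^{-1/2}\log(2/\eta),$$
and with the same $\mu$ and $m$. Note that
$$\|\tilde Xv\|_n^2=(\|Xv\|_n^2+\eta\|v\|_2^2)/(1+\eta),$$
so the augmented columns have norm at most one. The assumptions also give
$$\eta^{1/2}\|\beta\|_2\le\nu\le\kappa\beta_{\min}. \tag{21}$$

*The margin and the upper condition.* Let $\tilde R$ be the analogue of $R$ for $\tilde X$. Since $\tilde R(A)\ge R(A)/2$, (3) holds with $\tilde\kappa$.

If $v$ is supported on $S$, the bound $\|z_j\|_n^2\ge\kappa$ of Step 1, for the original design, gives $\kappa v_j^2\le\|Xv\|_n^2$. By (21),
$$\eta\|v\|_2^2\le(\eta q/\kappa)\|Xv\|_n^2\le\|Xv\|_n^2.$$
Hence $\tilde R(S\setminus T)\le2R(S\setminus T)$, and (C.2)(a) holds with $\tilde L$.

*The truncated eigenvalue condition.* Fix $v$ with $k=\|v_{S^c}\|_0\le m$. Put $x_j=v_j/\beta_j$ for $j\in S$, and $\rho=\kappa^{1/2}/2$. For $s\ne0$ let
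$$J_s=\{j\in S:1\le x_j/s\le1+\rho\}.$$
The vector $b=\beta-v/s$ has $|b_j|\le\rho|\beta_j|$ on $J_s$. Independently replace each of these entries by $0$ or $2b_j$, with equal probability, and call the result $b'$. Then
$$E\|X(b'-\beta)\|_n^2\le\|Xv\|_n^2/s^2+\tfrac\kappa4\|\beta_{J_s}\|_2^2.$$
The support of $b'$ contains $k$ irrelevant variables and omits each $j\in J_s$ with probability at least $1/2$. By (C.1)\*, the left side is at least $\frac\kappa2\|\beta_{J_s}\|_2^2-\mu k$. Therefore
$$\kappa\|\beta_{J_s}\|_2^2\le4(\|Xv\|_n^2/s^2+\mu k).$$
On $J_s$ we have $\min(v_j^2,\beta_j^2)\le\frac94\min(s^2,1)\beta_j^2$. It follows that
$$\kappa\sum_{j\in J_s}\min(v_j^2,\beta_j^2)\le9(\|Xv\|_n^2+\mu k). \tag{22}$$

Let $V^2=\sum_{j\in S}\min(v_j^2,\beta_j^2)$. We must show that
$$(\tilde\kappa/\ell)V^2\le\|\tilde Xv\|_n^2+\mu k. \tag{23}$$
This is immediate if $\eta\|v\|_2^2\ge V^2$. Otherwise put $x_0=V/(2\|\beta\|_2)$. By (21), every $j\in S$ satisfies
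$$|x_j|\le V/(\eta^{1/2}\beta_{\min})\le2x_0/\eta.$$
The indices with $|x_j|<x_0$ contribute at most $V^2/4$ to $V^2$. The others are covered by the sets $J_s$ with $s=\pm x_0(1+\rho)^i$, $i\ge0$. Since $\log(1+\rho)\ge0.4\kappa^{1/2}$, the number of sets needed is at most
$$2\Big\lceil\frac{\log(2/\eta)}{\log(1+\rho)}\Big\rceil\le8\kappa^{-1/2}\log(2/\eta).$$
Summing (22) gives
$$\kappa V^2\le96\kappa^{-1/2}\log(2/\eta)\,(\|Xv\|_n^2+\mu k).$$
As $\|Xv\|_n^2\le2\|\tilde Xv\|_n^2$, this proves (23).

*The noise.* The augmented error is $\tilde\epsilon=(1+\eta)^{-1/2}(\epsilon,-(n\eta)^{1/2}\beta)$. For a projection $P$ of rank at most $d$ in $\mathbb R^{n+p}$, we have $\|P(\epsilon,0)\|_2^2=\epsilon^TG\epsilon$ with $G$ as in (19). Hence, outside an event of probability $\delta/3$, each projection in (4) for the augmented design, indexed by a set of size $d\ge1$, satisfies
$$\|P\tilde\epsilon\|_n\le\tau d^{1/2}+\eta^{1/2}\|\beta\|_2\le2\nu d^{1/2}.$$
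So (4) holds with $\tilde\tau$.

*Conclusion.* We have $\tilde\tau^2+\mu\le5\nu^2$ and $8(5\tilde L/\tilde\kappa)^{1/2}\le36(L/\kappa)^{1/2}$. The thresholds therefore meet the requirements of Proposition 1. The empty starting model is allowed because $m\lambda\ge7\|\beta\|_1$. Thus $\hat A=S$.

By (19), outside a further event of probability $\delta/4$, the original data satisfy $\|(P_S-P_{S\setminus\{j\}})\epsilon\|_n\le\tau$ for all $j\in S$. The argument for (7) then gives the $l_\infty$ bound and the signs. ∎

### S.5 Proof of Corollary 2

Take $\kappa=1/K$, $L=K$, $\mu=\omega_M/M$ and $m=\infty$. For every model $A$,
$$\kappa\|\beta_{S\setminus A}\|_2^2\le\omega_M|S\setminus A|.$$
The right side is at most $R(A)$ if $|A\setminus S|\le M|S\setminus A|$, and at most $\mu|A\setminus S|$ otherwise. Also $R(A)\le R(A\cap S)\le L\|\beta_{S\setminus A}\|_2^2$. So (C.1)\* holds.

By assumption, $\omega_M/M\le\nu^2\le2\omega_M/M$. Taking $A=S\setminus\{j\}$ in the definition of $\omega_M$ shows that $\omega_M\le\beta_{\min}^2$. Choose
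$$\eta=\frac1{KqM},\qquad\gamma=36K\Big(\frac{2\omega_M}M\Big)^{1/2},\qquad\lambda=\frac{\omega_M^{1/2}}{2000K}.$$
The only requirement of Theorem 2 left to check is the lower bound on $\lambda$. It reads $M\ge c(K)\log(2KqM)$, where $c(K)$ depends only on $K$. This holds for $M=K'\log(2q)$ and all $q\ge1$, once $K'$ is large enough. ∎
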